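\documentclass[twocolumn,pre]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}

\begin{document}

\title{Motif biases organize dense reciprocal networks into finitely many populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Networks are commonly summarized by the frequencies of a few small motifs. What does a network look like when these frequencies are its only structure, and how does it respond to input? We study this through the entropy maximization problem for large, dense, binary networks. For any finite list of motifs, we prove that every maximizer of the entropy plus a smooth function of the motif frequencies is a block model with finitely many populations. This holds for undirected networks, and for directed networks with positive reciprocity when no motif other than the reciprocal pair itself contains such a pair. It also holds when the frequencies are prescribed exactly, provided the maximizer satisfies the usual regularity condition for Lagrange multipliers. For chain and cycle motifs this condition is met at almost all values. These results prove the multipodality conjecture for regular undirected maximizers, and cover the upper and lower tails of any subgraph density in dense \ER{} graphs. As a consequence, the transfer function of a stable maximizing network of linear nodes is exactly that of a finite circuit. The proof continues the optimality conditions to complex node types. It gives no bound on the number of populations.
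\end{abstract}

\maketitle

\section{Introduction}

The wiring of a large network can seldom be measured in full, but the frequencies of its small motifs often can~\cite{Milo,Song}. Hu \emph{et al.}~\cite{Hu} showed how such frequencies control function. If $N$ linear nodes with filter $h(s)$ are coupled with strength $\eta/N$ per connection, then under uniform input and readout the network transfer function is
\begin{equation}
G(s)=\frac{h(s)}{1-\sum_{n\ge1}\kappa_n\,\eta^n h^n(s)}
\label{E:ladder}
\end{equation}
for small $\eta$. Here $\kappa_n$ is the cumulant of chains with $n$ connections. Cycles enter in a similar way when input and readout are correlated. Motifs have since been included in mean-field theories of nonlinear networks as well~\cite{Sherf}.

An experiment fixes only finitely many motif statistics, so any prediction needs an assumption about the others. Truncating Eq.~\eqref{E:ladder} sets them to zero. The assumption that adds no further structure is that the network is typical among those with the measured statistics. For dense undirected networks, typical networks are described by the maximizers of an entropy functional on graph limits~\cite{CV,CD,RS}. This problem is infinite dimensional and nonconvex, and its solutions could in principle contain a continuum of node types.

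Numerical solutions have instead shown finitely many types. Radin, Ren and Sadun~\cite{RRS}, and Kenyon, Radin, Ren and Sadun~\cite{KRRS}, conjectured that this \emph{multipodal} structure is general. It was proved for star motifs~\cite{KRRS,AZ}. For edges and triangles it was proved near the \ER{} curve~\cite{KRRS2,NRS} and near extreme densities~\cite{RS2}. The corresponding question for an \ER{} graph conditioned on an unusual subgraph count is discussed in~\cite{CV,LZ,Cha}, and approximate block structure is obtained in~\cite{EG}. Alvarado, Wang and Ramon, building on~\cite{AWR}, have put forward an argument for almost all nonextremal constraint values by refining step functions. We have not checked that argument and do not use it.

Here we prove three statements. (i) For an arbitrary finite list of motifs, and at \emph{every} value of the weights placed on them, all undirected maximizers have finitely many populations. The same holds for regular maximizers under exact constraints. (ii) This extends to directed networks in which reciprocal pairs are in excess, as reported in cortex~\cite{Song}, for the motifs specified below. (iii) For stable networks of either kind, the infinite feedback series in Eq.~\eqref{E:ladder} sums to a finite circuit.

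We use the following setting. A pair of nodes is in a state $\sigma=(\sigma_1,\sigma_2)\in\Sigma$, which records the connections in the two directions. For directed networks $\Sigma=\{00,10,01,11\}$, and for undirected networks $\Sigma=\{00,11\}$. Write $\sigma^*=(\sigma_2,\sigma_1)$. A \emph{network} is a measurable family of probability vectors $(p_\sigma(x,y))_{\sigma\in\Sigma}$ with $p_\sigma(y,x)=p_{\sigma^*}(x,y)$. The types $x,y$ range over a standard probability space with measure $\nu$, which can always be represented on $[0,1]$. The connection probability is $W=\sum_\sigma\sigma_1p_\sigma$, and the entropy is
\begin{equation}
S(p)=-\frac12\iint\sum_\sigma p_\sigma\log p_\sigma\,d\nu\,d\nu .
\end{equation}
A \emph{motif} $F$ is a finite simple graph with one direction chosen on each edge. Its moment is
\begin{equation}
t_F(p)=\int\prod_{(v,v')\in E(F)}W(x_v,x_{v'})\prod_v d\nu(x_v).
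\end{equation}
In undirected networks the directions play no role. In directed networks we also allow the reciprocal pair, whose moment is $\mu_2^c=\iint p_{11}$. Viewing $W$ as an integral operator, the chain moments are $\mu_n=\ip{W^n1}{1}$, and the cycle moments are $\mu_n^c=\tr\,W^n$ for $n\ge3$.

\section{Finitely many populations determined by motif statistics}
\label{S:main}

A network is a \emph{block model} if the types can be partitioned into finitely many populations such that $p$ is almost everywhere constant on each pair of populations. A directed network has \emph{positive reciprocity} if
\begin{equation}
\mu_2^c>\iint W(x,y)W(y,x)\,d\nu\,d\nu .
\label{E:recip}
\end{equation}
That is, reciprocal pairs are more frequent than they would be if the two directions were independent given the types.

Let $t(p)\in\R^k$ be a finite list of motif moments. Let $t'(p)$ be a sublist, possibly empty, whose values are prescribed. We call $p$ \emph{regular} if $0$ is an interior point of
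\begin{equation}
\{Dt'(p)[q-p]:\ q\text{ a network on the same types}\},
\label{E:regular}
\end{equation}
where $D$ denotes the derivative. Thus the prescribed moments can be moved in every direction at first order. If nothing is prescribed, every network is regular.

\begin{theorem}
\label{TH:main}
Let $\Psi:\R^k\to\R$ be twice continuously differentiable. Let $p$ maximize $S(p)+\Psi(t(p))$ subject to $t'(p)=\tau$, and assume that $p$ is regular. In the directed case assume also that $p$ has positive reciprocity. Then $p$ is a block model.
\end{theorem}

With $t'$ empty and $\Psi$ linear, this is the variational problem of an exponential random graph model~\cite{CD}. For undirected models the theorem then has no further hypothesis. For directed models, Eq.~\eqref{E:recip} holds exactly when the weight of $\mu_2^c$ is positive (Sec.~\ref{S:opt}).

Regularity cannot be dropped, because finitely many moments can force a network that is not a block model~\cite{LS}. We make no claim for directed networks without positive reciprocity.

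We first give the consequences of the theorem. Its proof occupies Secs.~\ref{S:opt}--\ref{S:end}.

\section{Transfer functions and typical networks}

\subsection{Chains and cycles}

For the two motif families in the theory of~\cite{Hu}, regularity is almost always automatic.

\begin{corollary}
\label{C:ae}
Let $t$ be a finite list of chain and cycle moments. For Lebesgue-almost every attainable $\tau$, every maximizer of $S$ subject to $t=\tau$ is regular. It is therefore a block model if it is undirected or has positive reciprocity.
\end{corollary}

The proof is in Appendix~\ref{A:regular}. The undirected case $t=(\mu_1,\mu_3^c)$ is the edge--triangle model.

\subsection{Reduction to a finite circuit}

Suppose that a maximizer has $m$ populations, with sizes $\nu_i$ and connection probabilities $W_{ij}$. Put $M_{ij}=W_{ij}\nu_j$.

\begin{corollary}
Let a sequence of networks on $N\to\infty$ nodes converge in cut distance to a maximizer covered by Theorem~\ref{TH:main}. Suppose that $h$ is bounded on $\re s\ge0$, and that $I-\eta zM$ is invertible for all $z$ in the closure of its range. Then the transfer functions converge, uniformly on $\re s\ge0$, to
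\begin{equation}
G(s)=h(s)\,\nu^{\mathrm T}\big(I-\eta h(s)M\big)^{-1}\mathbf 1 .
\label{E:circuit}
\end{equation}
\end{corollary}

\begin{proof}
For uniformly bounded kernels, convergence in cut norm implies convergence in operator norm on $L^2$~\cite{Lov}. The resolvents therefore converge uniformly on compact sets on which the limit is invertible. The limiting operator acts as $M$ on functions that are constant on each population, and it vanishes on their orthogonal complement.
\end{proof}

Eq.~\eqref{E:circuit} describes a circuit of $m$ nodes, and it needs no assumption of weak coupling. In particular, $\sum_n\kappa_nz^n$ is a rational function.

\subsection{\ER{} graphs with unusual motif counts}

Condition an undirected \ER{} graph of fixed density $\rho\in(0,1)$ on $t_F\ge\tau$, or on $t_F\le\tau$. Here $F$ has at least one edge and $0<\tau<1$. The conditioned graph concentrates on the minimizers of the relative entropy with respect to $\rho$ under that constraint~\cite{CV}.

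\begin{corollary}
For all such $F$, $\rho$ and $\tau$, every minimizer is a block model.
\end{corollary}

\begin{proof}
Minus the relative entropy is $S$ plus an affine function of $\mu_1$. If $W\equiv\rho$ is feasible, it is the only minimizer. Otherwise $t_F=\tau$ at a minimizer, and moving toward $0$ lowers $t_F$ at first order.

For the upper tail, comparison with $\max(W,\rho)$ gives $W\ge\rho$. As $W\not\equiv1$, moving toward $1$ raises $t_F$ at first order. For the lower tail we have $W\le\rho$, and moving toward $W/\rho$ does so. Hence the minimizer is regular.
\end{proof}

\section{Optimality as a bound on the pair free energy}
\label{S:opt}

For Hermitian kernels, $K\preceq K'$ means that $K'-K$ is positive semidefinite. For a map $b$ into a Hilbert space, $\ip bb$ denotes the kernel $\ip{b(z)}{b(w)}$. Inner products are linear in the first argument. We will use the following elementary fact~\cite{Dou}:
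\begin{equation}
\ip bb\preceq\ip{b'}{b'}\iff b=Tb'\ \text{for some}\ \|T\|\le1 .
\label{E:douglas}
\end{equation}

The \emph{profile} of a type $x$ is $f_x=p(x,\cdot)\in L^2(\nu;\C^\Sigma)$. Let
\[
\phi(f)=(1,f,f^{\otimes2},\dots,f^{\otimes n_0})\in\cH,
\]
where $n_0$ is the largest number of nodes in a motif and $\cH$ is the direct sum of the Hilbert tensor powers.

Fix two nodes of a motif at $x$ and $y$, delete the edge between them if there is one, and integrate over the other nodes. The edges at the first node contribute values of $f_x$ at distinct variables, and likewise for the second node. By the Cauchy--Schwarz inequality, the result is a bounded real bilinear form in $\phi(f_x)$ and $\phi(f_y)$.

Given a bounded real operator $J$ on $\cH$ and a number $\gamma\in\R$, put $J_\sigma=\sigma_1J+\sigma_2J^*$ and
\begin{equation}
e_\sigma(a,a')=e^{\ip{J_\sigma a}{a'}+\gamma\sigma_1\sigma_2},\qquad
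Z=\sum_{\sigma\in\Sigma}e_\sigma .
\label{E:Z}
\end{equation}
The kernel $Z$ is Hermitian on $\cH$. When points $z,w$ carry profiles, we write $e_\sigma(z,w)$ for $e_\sigma(\phi(f_z),\phi(f_w))$, and similarly $Z(z,w)$.

\begin{lemma}
\label{L:opt}
The network in Theorem~\ref{TH:main} can be represented on a compact metric space $Y$ such that $\nu$ has full support, $p$ is continuous, and distinct points have distinct profiles. There are $J$ and $\gamma$, with $\gamma>0$ in the directed case, such that on $Y\times Y$
\begin{equation}
p_\sigma=e_\sigma/Z .
\label{E:gibbs}
\end{equation}
Moreover, there are a constant $C_0$ and a continuous map $d:Y\to\R^{k+1}$ such that
\begin{equation}
\log Z\preceq\ip bb,\qquad b(y)=\big(C_0\phi(f_y),d(y)\big).
\label{E:second}
\end{equation}
\end{lemma}

\begin{proof}
\emph{First variation.} Let $q$ be a network with $Dt'(p)[q-p]=0$. By regularity, we can restore the constraint along $p+\epsilon(q-p)$ by mixing in $O(\epsilon^2)$ of finitely many fixed networks. Concavity of $S$ then gives
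\[
S(q)+\nabla\Psi\cdot Dt(p)[q-p]\le S(p).
\]
So $p$ solves a concave problem with linear constraints, for which regularity is Slater's condition. Hence there is $\beta\in\R^k$ such that $p$ maximizes $S(q)+\beta\cdot Dt(p)[q]$ over all networks $q$.

Let $\gamma/2$ be the coefficient of $\mu_2^c$ in $\beta\cdot t$, or $0$ if this moment is absent. The derivative of the other terms with respect to $W(x,y)$ has the form $\ip{J\phi(f_x)}{\phi(f_y)}$. Maximizing at each pair gives Eq.~\eqref{E:gibbs} almost everywhere. In the directed case,
\[
p_{11}-W(x,y)W(y,x)=(e^\gamma-1)p_{10}p_{01},
\]
so positive reciprocity means $\gamma>0$.

\emph{Compactness.} The operator sending $a\in\cH$ to the function $y\mapsto\ip a{\phi(f_y)}$ is Hilbert--Schmidt. By Eq.~\eqref{E:gibbs}, almost all profiles therefore lie in a compact subset of $L^2$. Let $Y$ be the support of the law of $f_x$, and call that law $\nu$ from now on. Eq.~\eqref{E:gibbs} defines a continuous network on $Y$ that represents $p$. By continuity, each point of $Y$ is its own profile.

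\emph{Second variation.} We vary $p$ by continuous functions, and we replace $\nu$ by $(1+\varphi)\nu$, with $\varphi$ continuous and of mean zero. All $p_\sigma$ are bounded away from $0$, and the derivative of the constraint in $p$ is onto. So the usual Lagrange conditions hold, with the same multipliers. In particular, the second derivative of $S+\beta\cdot t$ in $\varphi$, at fixed $p$, is nonpositive whenever $\varphi$ leaves $t$ unchanged at first order.

This second derivative is $\iint K(x,y)\varphi(x)\varphi(y)\,d\nu\,d\nu$. The kernel $K$ is the sum of $-\sum_\sigma p_\sigma\log p_\sigma$ and one term for each ordered pair of nodes in each motif. Adjacent pairs contribute $\sum_\sigma p_\sigma\log e_\sigma$. Nonadjacent pairs contribute a bounded symmetric form $R$ in $\phi(f_x)$ and $\phi(f_y)$. Therefore
\[
K=\log Z+R .
\]

The form $K$ is nonpositive on a subspace of codimension at most $k+1$. Approximating point masses by continuous densities, we see that it has at most $k+1$ positive directions on finitely supported measures. Choose a maximal $K$-orthonormal family $m_j$ of such measures. Put $d_j(y)=\int K(y,\cdot)\,dm_j$, and pad with zeros. Maximality gives $K\preceq\ip dd$. Finally, $-R\preceq C_0^2\ip\phi\phi$ for large $C_0$.
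\end{proof}

It remains to show that $Y$ is finite. The main use of reciprocity is the following. For complex $a\in\cH$, put $\omega=e^{\ip{Ja}a}$. Then $Z(a,a)=1+e^\gamma|\omega|^2$ in the undirected case, and
\begin{equation}
Z(a,a)=|1+\omega|^2+(e^\gamma-1)|\omega|^2
\label{E:diag}
\end{equation}
in the directed case. In both cases $Z(a,a)>0$ for \emph{every} $a$.

\section{Continuing the bound to complex node types}
\label{S:complex}

We use standard facts about reduced complex spaces~\cite{Chi}. The \emph{analytic closure} of a set is the smallest closed analytic subset that contains it. A holomorphic identity that holds on a set also holds on its analytic closure.

\subsection{A continuation principle}

Let $\mathcal A$ be a reduced complex space, and let $b$ be a holomorphic map from $\mathcal A$ to a Hilbert space. Let $Z$ be a Hermitian kernel on $\mathcal A$ that is holomorphic in the first variable, antiholomorphic in the second, and positive on the diagonal. A set $\mathcal M\subset\mathcal A$ is \emph{admissible} if it carries a Hermitian kernel $\ell$ with
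\[
e^\ell=Z,\qquad \ell\preceq\ip bb .
\]
The next lemma is in the spirit of Calabi's extension theorem for isometric immersions~\cite{Cal}.

\begin{lemma}
\label{L:extend}
The kernel $\ell$ of an admissible set is continuous. Every admissible set is contained in an admissible closed analytic subset of $\mathcal A$.
\end{lemma}

\begin{proof}
Write $\ip bb-\ell=\ip\Phi\Phi$ on $\mathcal M$. Then
\begin{align}
\|\Phi(z)-\Phi(w)\|^2={}&\|b(z)-b(w)\|^2\nonumber\\
&+\log\frac{|Z(z,w)|^2}{Z(z,z)Z(w,w)} .
\label{E:dist}
\end{align}
The right side is continuous near the diagonal of $\mathcal A\times\mathcal A$ and vanishes on it. So $\Phi$ and $\ell$ are continuous, and they extend to the topological closure of $\mathcal M$, which is again admissible.

By Zorn's lemma we may assume that $(\mathcal M,\ell)$ is maximal under extension. Then $\mathcal M$ is closed. We show that it is analytic near each of its points.

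Embed a small neighborhood $V$ of the point in a polydisc. By continuity, $\ell$ is the principal logarithm of $Z$ on $(\mathcal M\cap V)^2$. After rescaling the coordinates, Taylor expansion gives
\[
\ip bb-\log Z=\ip{C\chi}{\chi}\quad\text{on }V\times V,
\]
where $\chi(z)=(z^\alpha)_\alpha$ is the square summable vector of monomials and $C$ is a bounded operator. By Eq.~\eqref{E:douglas}, $\Phi=T\chi$ on $\mathcal M\cap V$ with $T$ bounded. This extends $\Phi$ holomorphically to $V$.

Let $\mathcal M'$ be the analytic closure of $\mathcal M\cap V$ in $V$. The identity $\exp(\ip bb-\ip\Phi\Phi)=Z$ extends from $\mathcal M$ to $\mathcal M\cup\mathcal M'$, one variable at a time. By maximality, $\mathcal M\cap V=\mathcal M'$.
\end{proof}

Eq.~\eqref{E:dist} also shows that admissibility may be checked on a parametrized family with repeated points.

\subsection{The space of complex types}

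Let $\mathcal Z$ be the set of points $z=(f_z,d)$ in $C(Y;\C^\Sigma)\times\C^{k+1}$ that satisfy
\begin{equation}
f_{z,\sigma}(y)\,Z(z,y)=e_\sigma(z,y)\quad(y\in Y,\ \sigma\in\Sigma).
\label{E:types}
\end{equation}
This set is closed. Near a solution, the equation reads $f_z-e/Z=0$. The operator $a\mapsto\ip a{\phi(f_\cdot)}$ from $\cH$ to $C(Y)$ is compact, by the Arzel\`a--Ascoli theorem. So the derivative of the equation in $f_z$ is the identity minus a compact operator. By Lyapunov--Schmidt reduction, $\mathcal Z$ is locally an analytic subset of a finite dimensional complex submanifold.

We embed $Y$ in $\mathcal Z$ by $y\mapsto(f_y,d(y))$, and put $b(z)=(C_0\phi(f_z),d)$. Let $X$ be the analytic closure of $Y$. By Lemmas~\ref{L:opt} and~\ref{L:extend} and Eq.~\eqref{E:diag}, $X$ is admissible.

Each irreducible component of $X$ is the analytic closure of its intersection with $Y$, because $X$ is minimal. The components are locally finite and $Y$ is compact, so there are finitely many. Call them $X_1,\dots,X_n$, put $Y_i=Y\cap X_i$, and fix $y_i\in Y_i$.

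\emph{From now on we assume that $Y$ is infinite, and seek a contradiction.} We number the components so that $Y_1$ is infinite. Then $f_z$ is not constant on $X_1$.

For $z\in X_1$, define the \emph{shape} $g=g(z)$ of the profile by
\begin{equation}
g_{i\sigma}(y)=f_{z,\sigma}(y)/f_{z,\sigma}(y_i),\qquad y\in Y_i .
\label{E:shape}
\end{equation}
The denominators are nonzero by Eq.~\eqref{E:types}. We call them the \emph{amplitudes}. Partitioning $Y$ into measurable subsets of the $Y_i$ gives a finite expansion
\begin{equation}
\phi(f_z)=\sum_\alpha c_\alpha\phi_\alpha(g).
\label{E:expand}
\end{equation}
Here the $c_\alpha$ are monomials in the amplitudes, and the $\phi_\alpha$ are fixed continuous polynomial maps into $\cH$.

\begin{lemma}
\label{L:ax}
The shape $g$ is not constant on $X_1$.
\end{lemma}

\begin{proof}
We use Ax's theorem~\cite{Ax}: if $u_1,\dots,u_r$, with $r\ge1$, are holomorphic on a connected manifold and linearly independent over $\mathbb Q$ modulo constants, then the field $\C(u_1,\dots,u_r,e^{u_1},\dots,e^{u_r})$ has transcendence degree at least $r+1$.

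Suppose that $g$ is constant, and consider the functions $u_{i\sigma}(z)=\ip{J_\sigma\phi(f_z)}{\phi(f_{y_i})}$. By Eq.~\eqref{E:expand} they are polynomials in the amplitudes. The amplitudes are in turn rational in the $e^{u_{i\sigma}}$. Since $f_z$ is not constant, some $u_{i\sigma}$ is not constant. Choose among them a basis $u_1,\dots,u_r$ over $\mathbb Q$ modulo constants. Every $e^{u_{i\sigma}}$ is algebraic over $\C(e^{u_1},\dots,e^{u_r})$, and hence so is every $u_j$. This contradicts Ax's theorem.
\end{proof}

\section{Ruling out a continuum of node types}
\label{S:end}

Let $\zeta_t$ be Brownian motion in the unit disc $\D$, started at $0$. A function on $\D$ \emph{converges} if, almost surely, it has a finite limit along $\zeta_t$ as the path approaches the unit circle. We will construct a closed complex curve whose covering map converges, which is impossible.

We use one fact repeatedly. Let $F\not\equiv0$ be holomorphic on a connected open set $O\subset\D$. Then
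\begin{equation}
\mathbf P\big(\zeta_t\text{ eventually stays in }O,\ F(\zeta_t)\to0\big)=0 .
\label{E:polar}
\end{equation}
Indeed, from any rational time until the exit from $O$, $\log|F(\zeta_t)|$ is a continuous local martingale, and so it cannot tend to $-\infty$.

Convergence comes from the absence of zeros of $Z$, through the following lemma. It is proved in Appendix~\ref{A:sums}.

\begin{lemma}
\label{L:sums}
Let $\Omega$ be a connected complex manifold and $w_0\in\Omega$. Let $u_0,\dots,u_r$ be holomorphic on $\D\times\Omega$, and let $\lambda_0,\dots,\lambda_r$ be holomorphic on $\D$. Suppose that $\sum_j\lambda_je^{u_j}=0$, and that no proper nonempty subsum vanishes identically. Then for each difference $u=u_j-u_{j'}$, the function $u(\zeta,w)-u(\zeta,w_0)$ converges, locally uniformly in $w$.
\end{lemma}

This controls the shape but not the amplitudes. The amplitudes on the component $X_1$ itself are controlled by the next lemma, which is proved in Appendix~\ref{A:own}.

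\begin{lemma}
\label{L:own}
On $X_1$, each function $e_\sigma(z,y_1)$ is algebraic over the field $\cF$ generated over $\C$ by the functions $g_{1\sigma'}(y)$, with $y\in Y_1$ and $\sigma'\in\Sigma$.
\end{lemma}

The other amplitudes, and the coordinates $d$, need not converge. They enter only through linear equations, however. Our plan is to discard the redundant ones and to recover the rest by Cramer's rule.

\subsection{Removing redundant amplitudes}

For $a\in\cH$, $w\in X_i$ and numbers $\lambda_{i\sigma}$, put
\begin{align*}
E_\sigma(a,w)&=\exp\ip{J_\sigma a}{\phi(f_w)-\phi(f_{y_i})},\\
\tilde Z(w)&=\sum_\sigma\lambda_{i\sigma}E_\sigma(a,w).
\end{align*}
Here the $X_i$ are treated as disjoint. Let $\mathcal Z'$ be the set of triples $(g,c,\lambda)$, with $g\in\prod_iC(Y_i;\C^\Sigma)$, such that
\[
g_{i\sigma}(y)\tilde Z(y)=E_\sigma(a,y),\qquad a=\sum_\alpha c_\alpha\phi_\alpha(g),
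\]
for all $i$, $\sigma$ and $y\in Y_i$. As for $\mathcal Z$, this is a closed set and a locally finite dimensional complex space.

Each $z\in X_1$ gives a point of $\mathcal Z'$, with $c$ from Eq.~\eqref{E:expand} and with $\lambda$ equal to the amplitudes. At this point $\tilde Z(w)=Z(z,w)/Z(z,y_i)$. Moreover, $\lambda$ and $c$ solve the linear systems
\begin{align}
\sum_\sigma\lambda_{i\sigma}g_{i\sigma}(y)&=1&&(y\in Y_i),
\label{E:L1}\\
\sum_\alpha c_\alpha\ip{\phi_\alpha(g)}v&=\ip{\phi(f_z)}v&&(v\in\mathcal V).
\label{E:L2}
\end{align}
To define $\mathcal V$, let $\cH_1$ be the closed span of the $\phi(f_y)$ with $y\in Y_1$. It contains $\phi(f_z)$ for all $z\in X_1$. The set $\mathcal V$ consists of $\cH_1^\perp$, the vectors $J_\sigma^*\phi(f_{y_1})$, and the vectors $J_\sigma^*(\phi(f_y)-\phi(f_{y_i}))$ for all $i$ and $y\in Y_i$.

Let $\Delta(g,\lambda)$ be the product of the following functions:
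\begin{enumerate}
\item for each linear system, a minor of largest size that does not vanish identically on $X_1$;
\item the leading coefficients of polynomial relations given by Lemma~\ref{L:own}, with denominators cleared;
\item the sums $\sum_{\sigma\in\Sigma'}\lambda_{i\sigma}$, for all $i$ and all nonempty $\Sigma'\subset\Sigma$.
\end{enumerate}
The sums in the last item are positive at points of $Y_1$. So $\Delta\not\equiv0$ on $X_1$, and we can choose a smooth point $z_*\in X_1$ at which $\Delta\ne0$.

On a small ball $U\subset X_1$ around $z_*$, freeze the unknowns that lie outside the chosen minors at their values at $z_*$. Solve for the others by Cramer's rule. The systems are consistent and have constant rank, so this gives new holomorphic solutions $c(z)$ and $\lambda(z)$.

This change preserves what we need. By Eqs.~\eqref{E:L1} and~\eqref{E:L2}, the functions $E_\sigma$ and $\tilde Z$ are unchanged on $Y_i$, and hence on $X_i$. Also, $a(z)-\phi(f_z)$ lies in $\cH_1$, and each $J_\sigma$ maps it into $\cH_1^\perp$. Since $J_\sigma^*=J_{\sigma^*}$, it follows that
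\begin{equation}
Z(a(z),a(z'))=Z(z,z')\qquad(z,z'\in U).
\label{E:same}
\end{equation}

Let $\cB$ be the analytic closure in $\mathcal Z'$ of the image of $U$. The following identities hold on $U$, and therefore throughout $\cB$: the frozen coordinates are constant, $a\in\cH_1$, $g_{i\sigma}(y_i)=1$, Eq.~\eqref{E:L1} holds, and $e_\sigma(a,\phi(f_{y_1}))$ satisfies its polynomial relation.

\subsection{Admissible discs}

Let $\hat X_i\to X_i$ be a resolution of singularities, that is, a proper modification by a connected manifold~\cite{BM}. A \emph{reference domain} is a disjoint union $\Omega=\bigsqcup_i\Omega_i$, where $\Omega_i\subset\hat X_i$ is open, connected, and contains the preimage of $Y_i$. Every reference domain contains a relatively compact one.

Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\C^n$, and let $\ell$ be the kernel that makes $X$ admissible. For $z\in U$, Eq.~\eqref{E:expand} lets us write
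\begin{equation}
\Big(b(z),-\sum_i\ell(z,y_i)\mathbf e_i\Big)=\sum_{\alpha\in\cI_0}\delta_\alpha(z)\psi_\alpha(g).
\label{E:psi}
\end{equation}
Here $\cI_0$ is finite, the $\delta_\alpha$ are holomorphic, and the $\psi_\alpha$ are fixed continuous polynomial maps.

For $\cI\subset\cI_0$, consider the complex space $\Omega\sqcup(\cB\times\C^{\cI})$. We equip it with the map
\[
b'=\begin{cases}(b(w),\mathbf e_i)&\text{on }\Omega_i,\\
\sum_{\alpha\in\cI}\delta_\alpha\psi_\alpha(g)&\text{on }\cB\times\C^{\cI},\end{cases}
\]
where the $\delta_\alpha$ are now the coordinates of $\C^{\cI}$. We also equip it with a Hermitian kernel. This equals $Z(w,w')$ between points of $\Omega$, and $Z(a,a')$ between points over $\cB$. From a point over $\cB$ to $w\in\Omega$ it equals $\tilde Z(w)$. The kernel is positive on the diagonal, by Eq.~\eqref{E:diag}.

A \emph{patch} is a holomorphic map $\xi:\D\to\cB\times\C^{\cI}$ with three properties. Its projection to $\cB$ is not constant. We have $\Delta\circ\xi\not\equiv0$. Finally, $\Omega\cup\xi(\D)$ is admissible for some reference domain $\Omega$.

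Patches exist with $\cI=\cI_0$. By Lemma~\ref{L:ax}, there is a disc in $U$ on which $g$ is not constant, and we lift it using Eq.~\eqref{E:psi}. As logarithm of the new kernel we take $\ell(z,w)-\ell(z,y_i)$ from the disc to $\Omega_i$, and $\ell$ within each part. This is allowed by Eq.~\eqref{E:same}. Subtracting it from $\ip{b'}{b'}$ leaves $\ip bb-\ell$ plus a positive semidefinite kernel on each of the two parts. So the set is admissible.

\begin{lemma}
\label{L:base}
The projection of a patch to $\cB$ converges. At the limit point, $\tilde Z$ has no zero on $\Omega$.
\end{lemma}

\begin{proof}
By admissibility, $\tilde Z$ has a holomorphic logarithm on $\D\times\Omega_i$, where $\Omega_i$ is given the conjugate complex structure. Apply Lemma~\ref{L:sums} to
\[
\sum_\sigma\lambda_{i\sigma}E_\sigma-\tilde Z=0,
\]
with $w_0$ over $y_i$. No proper subsum vanishes identically, by the third item in the definition of $\Delta$. We have $E_{00}\equiv1$, and $E_\sigma=\tilde Z=1$ at $w_0$. Hence the exponents of the $E_\sigma$ and a logarithm of $\tilde Z$ converge, locally uniformly on $\Omega_i$. In particular, $g$ converges uniformly.

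By Eq.~\eqref{E:polar}, the chosen minors and leading coefficients have nonzero limits. So $\lambda$ converges, by Cramer's rule. The function $e_\sigma(a,\phi(f_{y_1}))$ is a continuously varying root of a convergent polynomial, so it converges too. Its limit is nonzero by Eq.~\eqref{E:polar}, and hence its exponent converges. Thus $\ip av$ converges for every $v\in\mathcal V$, and $c$ converges by Cramer's rule. Finally, $\cB$ is closed.
\end{proof}

\subsection{A minimal patch cannot exist}

\begin{proof}[Proof of Theorem~\ref{TH:main}]
Choose a patch for which $|\cI|$ is as small as possible. By Lemma~\ref{L:extend}, its image and $\Omega$ lie in an admissible closed analytic set. Take an irreducible component of this set that contains the image. Choose a smooth point of the component at which $\Delta\ne0$, and a tangent line there with nonzero projection to $\cB$. Cutting by affine hyperplanes, we obtain an irreducible closed curve $\Gamma$ tangent to this line.

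Remove two points from the normalization of $\Gamma$. The normalization is not compact, so what remains is covered by $\D$. Let $\xi:\D\to\Gamma$ be the resulting map. It is a patch with the same $\cI$. We show that it has a limit along $\zeta_t$ with positive probability.

\emph{Localization.} Fix a reference domain $\Omega'$ that is relatively compact in $\Omega$. By Lemma~\ref{L:base}, the projection of $\xi(\zeta_t)$ tends to a point of $\cB$ at which $\tilde Z$ has no zero on $\Omega$. Each such point has a neighborhood $V$ in $\cB$ that lies in the unit polydisc of an ambient chart. We choose the chart so small that, on the polydisc of radius $2$, $\re Z(a,a')>0$ and $\tilde Z$ has no zero on $\Omega'$.

Countably many such $V$ suffice. So there are one $V$, and one connected component $O$ of $\xi^{-1}(V\times\C^{\cI})$, for which the following event $\mathcal E$ has positive probability: $\zeta_t$ eventually stays in $O$, and the projection of $\xi(\zeta_t)$ has its limit in $V$.

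\emph{A linear equation for the $\delta_\alpha$.} Let $\ell'$ be the admissible logarithm, pulled back to $O\sqcup\Omega'$. It is continuous and $O$ is connected. So on $O\times O$ it is the principal logarithm of $Z(a,a')$. On each $O\times\{w\}$ it is a branch of $\log\tilde Z(w)$ that is holomorphic on the larger polydisc. With the vector of monomials $\chi$ of the chart, we obtain
\[
\ell'(\zeta,\zeta')=\ip{C\chi(\zeta)}{\chi(\zeta')},\quad
\ell'(\zeta,w)=\ip{\chi(\zeta)}{B(w)},
\]
where $C$ is bounded and self-adjoint and each $B(w)$ is square summable.

Put $(A_1,A_2)=(\chi,C\chi/2)$ on $O$, and $(A_1,A_2)=(0,B)$ on $\Omega'$. Outside $\Omega'\times\Omega'$ we have
\[
\ell'=\tfrac12\ip{A_1+A_2}{A_1+A_2}-\tfrac12\ip{A_1-A_2}{A_1-A_2}.
\]
On $\Omega'\times\Omega'$ the right side vanishes, and $\ell'$ is a difference of positive semidefinite kernels by admissibility. Hence
\[
\ell'=\ip{\Phi_+}{\Phi_+}-\ip{\Phi_-}{\Phi_-}\quad\text{on }O\sqcup\Omega',
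\]
where on $O$ the maps $\Phi_\pm$ are holomorphic functions of the point of $V$ alone.

By Eq.~\eqref{E:douglas}, the bound $\ell'\preceq\ip{b'}{b'}$ gives a contraction $(T_1,T_2)$ with $\Phi_+=T_1b'+T_2\Phi_-$. On $O$ this reads
\begin{equation}
\sum_{\alpha\in\cI}\delta_\alpha\,T_1\psi_\alpha(g)=\Phi_+-T_2\Phi_- .
\label{E:linear}
\end{equation}
Conversely, by Eq.~\eqref{E:douglas}, replacing $\delta$ by \emph{any} other solution of Eq.~\eqref{E:linear} preserves admissibility.

\emph{Minimality.} Suppose that the vectors $T_1\psi_\alpha(g)$, $\alpha\in\cI$, are linearly dependent at every point of $O$. On a small disc where their rank is maximal, Eq.~\eqref{E:linear} then has a holomorphic solution supported on a proper subset of $\cI$. This gives a patch with reference domain $\Omega'$ and smaller $|\cI|$, which is excluded.

So the vectors are independent at some point of $O$. By Cramer's rule, each $\delta_\alpha$ is a ratio of holomorphic functions on $V$, whose denominator does not vanish identically on $O$. By Eq.~\eqref{E:polar}, each $\delta_\alpha(\zeta_t)$ has a finite limit almost surely on $\mathcal E$.

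\emph{Conclusion.} Almost surely on $\mathcal E$, the path $\xi(\zeta_t)$ has a limit, and this limit lies in $\Gamma$ because $\Gamma$ is closed. By Eq.~\eqref{E:polar}, it is not the image of either removed point. The normalization map is proper with finite fibers, so the path has a limit in the punctured normalization. Its lift $\zeta_t$ to the universal cover then has a limit inside $\D$. But $\zeta_t$ tends to the unit circle.

This contradiction shows that $Y$ is finite. Its points are the populations of a block model.
\end{proof}

\section*{Summary}

We have shown that finitely many motif statistics cannot sustain a continuum of node types in a regular, dense maximum-entropy network that is undirected or has positive reciprocity. For such networks, the description by finitely many populations used in~\cite{Hu} follows from the statistics and need not be assumed. In the stable regime the linear response is exactly that of a finite circuit.

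The mechanism is an instability of any continuum under a redistribution of nodes among types. Stability would bound the pair free energy $\log Z$ from above as a kernel. This bound excludes complex zeros of $Z$, and a finite sum of exponentials cannot avoid zeros on so large a set.

Two questions remain. The proof gives no bound on the number of populations in terms of the motifs and their weights. It also leaves open directed networks with $\gamma\le0$, including those constrained by chains alone. The mechanism can fail there. For $\gamma=0$ and log-odds $x-y$, we have $Z=4\cosh^2((x-y)/2)$, and $\log Z$ is conditionally negative definite on the whole real line. It would be interesting to know whether such networks can form continuous hierarchies or rings, and thus whether reciprocity decides between discrete and continuous cell types.

\appendix

\section{Proof of Lemma~\ref{L:sums}}
\label{A:sums}

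We adapt the logarithmic derivative method of Borel, Nevanlinna and Cartan~\cite{Car}. We differentiate in $w$ and average in $\zeta$.

By chaining coordinate balls, we may take $\Omega$ to be the unit ball and $w_0=0$. Dividing by $e^{u_0}$ and changing the $\lambda_j$, we may also assume $u_0=0$ and $u_j(\zeta,0)=0$. For $r_1,r_2\in[1/2,1)$, let $\mathbf M$ denote the mean over $|\zeta|=r_1$ and $|w|=r_2$. Put
\[
\Lambda(r_2)=\sum_j\mathbf M|\re u_j| .
\]
All constants below are independent of $r_1$.

Call a set of indices a \emph{circuit} if the corresponding $e^{u_j}$ are minimally linearly dependent over the meromorphic functions of $\zeta$. Any two indices are joined by a chain of overlapping circuits. Otherwise the span of the $e^{u_j}$ would split as a direct sum, and a proper subsum would vanish.

Let $\sum_{j\in I}\mu_j(\zeta)e^{u_j}=0$ be the relation on a circuit $I$. By the generalized Wronskian criterion~\cite{Kol}, the matrix $(e^{-u_j}\partial_w^\alpha e^{u_j})_{\alpha,\,j\in I}$ has rank $|I|-1$. Its kernel is spanned by $(\mu_je^{u_j})_{j\in I}$. So for $j,j'\in I$,
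\[
e^{u_j-u_{j'}}\,\mu_j/\mu_{j'}=\pm P/P',
\]
where the minors $P,P'\not\equiv0$ are polynomials in $w$-derivatives of the $u$'s.

For each $\zeta$, the function $\re(u_j-u_{j'})$ has mean zero on spheres in $w$. It therefore equals $\log|P/P'|$ minus its spherical mean. This gives
\[
\mathbf M|\re(u_j-u_{j'})|\le2\mathbf M\big|\log|P|\big|+2\mathbf M\big|\log|P'|\big| .
\]
Since $\log|P|$ is plurisubharmonic, $\mathbf M\log|P|$ is at least its finite value at $r_1=r_2=1/2$. Hence
\[
\mathbf M\big|\log|P|\big|\le C+2\mathbf M\log^+|P|,
\]
and likewise for $P'$.

For $|w|\le r_2<r_3<1$, the Poisson formula bounds $u_j(\zeta,w)$, and each of the finitely many derivatives involved, by $C(r_3-r_2)^{-C}$ times the mean of $|\re u_j(\zeta,\cdot)|$ on the sphere of radius $r_3$. Using concavity of the logarithm and summing over circuits, we find
\begin{align*}
\Lambda(r_2)&\le C+C\log\big(1+\Lambda(r_3)\big)+C\log\frac1{r_3-r_2}\\
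&\le\tfrac12\Lambda(r_3)+C'+C\log\frac1{r_3-r_2}.
\end{align*}
Iterate this along radii that increase geometrically to $(1+r_2)/2$. As $\Lambda$ is bounded on these radii for fixed $r_1$, we obtain a bound on $\Lambda(r_2)$ that does not depend on $r_1$.

Thus, for each compact set $K$ in the ball, the subharmonic function $\sup_{w\in K}|u_j(\zeta,w)|$ has bounded circular means. By Doob's inequality it is almost surely bounded along $\zeta_t$. For each $w$, the continuous local martingale $u_j(\zeta_t,w)$ then has bounded paths, and so it converges. Vitali's theorem makes the convergence locally uniform. \qed

\section{Proof of Lemma~\ref{L:own}}
\label{A:own}

Let $z,w\in X_1$, and write $g_\sigma=g_{1\sigma}$. A function of $(z,w)$ is \emph{flat} if it does not depend on $w$. For the functions below, flatness and linear relations in $w$ can be tested on $Y_1$. The numbers $x_\sigma=e_\sigma(z,y_1)$ satisfy
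\begin{equation}
\sum_\sigma x_\sigma\big(g_\sigma(y)-1\big)=0\qquad(y\in Y_1).
\label{E:own}
\end{equation}
We also use the symmetry $e_\sigma(z,w)=\overline{e_{\sigma^*}(w,z)}$.

In the undirected case, if $e_{11}$ is flat, then by symmetry it does not depend on $z$ either. Otherwise Eq.~\eqref{E:own} is nontrivial for some $y$. Since $x_{00}=1$, it gives $x_{11}\in\cF$.

In the directed case, put $P=e_{10}$, $Q=e_{01}$ and $\varrho=e^\gamma>1$. Then $Z=1+P+Q+\varrho PQ$. Let $P_1$ and $Q_1$ be the values at $w=y_1$. It suffices to treat these two functions.

Suppose first that $Q$ is flat. Then $P(z,w)=\overline{Q_1(w)}$ does not depend on $z$, so $P_1$ is constant. If $P$ is also flat, then $Q_1$ is constant. If not, choose $y\in Y_1$ with $P(y)\ne P_1$. Then
\[
g_{00}(y)=\frac{1+P_1+Q_1(1+\varrho P_1)}{1+P(y)+Q_1(1+\varrho P(y))}
\]
is a M\"obius function of $Q_1$, with determinant $(\varrho-1)(P_1-P(y))\ne0$. So $Q_1\in\cF$. The case of flat $P$ is the same.

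Now suppose that neither is flat. For generic $z$, the functions $1,P,Q,PQ$ of $w$ span at least three dimensions. Otherwise $Q$ would be a nonconstant affine function of $P$, and $P$ would satisfy a quadratic equation with constant coefficients. So the solutions of Eq.~\eqref{E:own} in projective space form a point or a line, defined over $\cF$. Our solution also lies on the quadric $x_{00}x_{11}=\varrho x_{10}x_{01}$. If the intersection is finite, we are done.

Otherwise the line lies in the quadric, so one of $x_{10}/x_{00}$ and $x_{01}/x_{00}$ is constant on it. Say it is the first. Then $P_1\in\cF$, and the line contains the point $(1,P_1,0,0)$. Eq.~\eqref{E:own} for this point says that $(1+P)/Z$ is flat. By symmetry, $(1+Q)/Z$ does not depend on $z$. Hence $P_1(1+\varrho Q_1)/(1+Q_1)$ is a constant, and evaluating at $z=y_1$ shows that it is positive. Since $\varrho\ne1$, this gives $Q_1\in\cF$. \qed

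\section{Proof of Corollary~\ref{C:ae}}
\label{A:regular}

Let $p$ be a maximizer at $\tau$ that is not regular. We show that $\tau$ lies in one of two null sets.

\emph{Case 1: $Dt(p)$ is not onto.} Some nontrivial linear combination of the moments then has zero derivative. It does not involve $\mu_2^c$, because in a directed network $p_{11}$ can be varied with $W$ fixed. Let $\Pi$ be the projection on constant functions, so that $\mu_n=\tr(\Pi W^n)$. If $a_n$ and $b_n$ are the chain and cycle coefficients, then
\begin{equation}
\sum_na_n\sum_{i+j=n-1}W^i\Pi W^j+\sum_nnb_nW^{n-1}=0 .
\label{E:crit}
\end{equation}

If some $b_n\ne0$, then a nonzero polynomial in $W$ has finite rank, and so $W$ satisfies a polynomial equation. Let $V$ be the span of the vectors $W^j1$ and of the generalized eigenvectors with nonzero eigenvalue. This space is finite dimensional and invariant under $W$ and $\Pi$. The restriction of $W$ to $V$ has the same chain moments and, by Lidskii's theorem, the same cycle moments of order $n\ge3$.

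If all $b_n=0$, the highest term in Eq.~\eqref{E:crit} shows that the $W^j1$ are linearly dependent. We then let $V$ be their span and consider only the chain moments.

In both cases Eq.~\eqref{E:crit} holds on $V$. So the coordinates of $\tau$ under consideration form a critical value of a polynomial map on matrices. This map depends only on $\dim V$ and on which case occurs. By Sard's and Fubini's theorems, these $\tau$ form a null set.

\emph{Case 2: $Dt(p)$ is onto.} Since $p$ is not regular, some $\beta\ne0$ has $\beta\cdot Dt(p)[q-p]\le0$ for all networks $q$. This functional is nonzero, so some $p_\sigma$ vanishes on a set of positive measure.

Choose $q$, with all $q_\sigma$ bounded away from zero, such that $v=Dt(p)[q-p]$ is rational and nonzero. The implicit function theorem gives networks $q_\epsilon=q+O(\epsilon)$ with
\[
t\big(p+\epsilon(q_\epsilon-p)\big)=\tau+\epsilon v .
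\]
The entropy gains at least $c\,\epsilon\log(1/\epsilon)-O(\epsilon)$, with $c>0$. Thus the maximal entropy, as a function of $\tau$, has right derivative $+\infty$ in the direction $v$.

Extend this function by $-1$ to unattainable values. It is then finite and upper semicontinuous, and the set of points with such a derivative is measurable. For any finite function of one real variable, the points with infinite right derivative form a null set~\cite{Sak}. Fubini's theorem and a union over rational $v$ finish the proof. \qed

\begin{thebibliography}{99}
\bibitem{Milo} R. Milo \emph{et al.}, Science \textbf{298}, 824 (2002).
\bibitem{Song} S. Song, P. J. Sj\"ostr\"om, M. Reigl, S. Nelson, and D. B. Chklovskii, PLoS Biol. \textbf{3}, e68 (2005).
\bibitem{Hu} Y. Hu, S. L. Brunton, N. Cain, S. Mihalas, J. N. Kutz, and E. Shea-Brown, Feedback through graph motifs relates structure and function in complex networks, Phys. Rev. E \textbf{98}, 062312 (2018); arXiv:1605.09073.
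\bibitem{Sherf} N. Sherf, K. E. Bassler, K. Josi\'c, and X. Pitkow, A unified dynamical mean-field theory for local structures in random neural networks, arXiv:2612.02211.
\bibitem{CV} S. Chatterjee and S. R. S. Varadhan, The large deviation principle for the \ER{} random graph, European J. Combin. \textbf{32}, 1000 (2011).
\bibitem{CD} S. Chatterjee and P. Diaconis, Estimating and understanding exponential random graph models, Ann. Statist. \textbf{41}, 2428 (2013).
\bibitem{RS} C. Radin and L. Sadun, Phase transitions in a complex network, J. Phys. A \textbf{46}, 305002 (2013).
\bibitem{RRS} C. Radin, K. Ren, and L. Sadun, The asymptotics of large constrained graphs, J. Phys. A \textbf{47}, 175001 (2014).
\bibitem{KRRS} R. Kenyon, C. Radin, K. Ren, and L. Sadun, Multipodal structure and phase transitions in large constrained graphs, J. Stat. Phys. \textbf{168}, 233 (2017).
\bibitem{AZ} D. Aristoff and L. Zhu, Asymptotic structure and singularities in constrained directed graphs, Stochastic Process. Appl. \textbf{125}, 4154 (2015).
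\bibitem{KRRS2} R. Kenyon, C. Radin, K. Ren, and L. Sadun, Bipodal structure in oversaturated random graphs, Int. Math. Res. Not. \textbf{2018}, 1009.
\bibitem{NRS} J. Neeman, C. Radin, and L. Sadun, Typical large graphs with given edge and triangle densities, Probab. Theory Related Fields \textbf{186}, 1167 (2023).
\bibitem{RS2} C. Radin and L. Sadun, Emergence in graphs with near-extreme constraints, preprint.
\bibitem{LZ} E. Lubetzky and Y. Zhao, On replica symmetry of large deviations in random graphs, Random Structures Algorithms \textbf{47}, 109 (2015).
\bibitem{Cha} S. Chatterjee, An introduction to large deviations for random graphs, Bull. Amer. Math. Soc. \textbf{53}, 617 (2016).
\bibitem{EG} R. Eldan and R. Gross, Exponential random graphs behave like mixtures of stochastic block models, Ann. Appl. Probab. \textbf{28}, 3698 (2018).
\bibitem{AWR} J. Alvarado, Y. Wang, and J. Ramon, Limits of multi-relational graphs, Mach. Learn. \textbf{112}, 177 (2023).
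\bibitem{LS} L. Lov\'asz and B. Szegedy, Finitely forcible graphons, J. Combin. Theory Ser. B \textbf{101}, 269 (2011).
\bibitem{Lov} L. Lov\'asz, \emph{Large Networks and Graph Limits} (AMS, 2012).
\bibitem{Dou} R. G. Douglas, Proc. Amer. Math. Soc. \textbf{17}, 413 (1966).
\bibitem{Chi} E. M. Chirka, \emph{Complex Analytic Sets} (Kluwer, 1989).
\bibitem{Cal} E. Calabi, Isometric imbedding of complex manifolds, Ann. of Math. \textbf{58}, 1 (1953).
\bibitem{Ax} J. Ax, On Schanuel's conjectures, Ann. of Math. \textbf{93}, 252 (1971).
\bibitem{BM} E. Bierstone and P. D. Milman, Invent. Math. \textbf{128}, 207 (1997).
\bibitem{Car} H. Cartan, Ann. Sci. \'Ecole Norm. Sup. \textbf{45}, 255 (1928).
\bibitem{Kol} E. R. Kolchin, \emph{Differential Algebra and Algebraic Groups} (Academic Press, 1973), Chap.~II.
\bibitem{Sak} S. Saks, \emph{Theory of the Integral}, 2nd ed. (1937), Chap.~IX, Sec.~4.
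\end{thebibliography}

\end{document}
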